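# Kerr correction to the mutual information of a nonlinear channel: a bound linear in the nonlinearity, and links with linear loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mutual information of the nonlinear Schrödinger channel with distributed Gaussian noise and finite bandwidth, without expanding in the nonlinearity parameter $\tilde\gamma$. For every input distribution and dispersion law, the Kerr effect changes the information per propagating mode by at most $\tilde\gamma$ nats, up to a factor that tends to one at large signal-to-noise ratio (SNR). In this generality the first power of $\tilde\gamma$ and the constant are both optimal. We then consider the Gaussian input in the sampled model, with nondispersive spans separated by strong lumped second-order dispersion. For unit nonlinear phase per span and large SNR, the loss is $0.343\ldots\tilde\gamma+O(\log\tilde\gamma)$, whereas the nondispersive channel loses about $\log\tilde\gamma$. In that model Shannon's leading term holds for all dispersion maps when $\tilde\gamma=o(\log\mathrm{SNR})$, and fails for some maps when $\tilde\gamma$ is any positive multiple of $\log\mathrm{SNR}$.

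## I. Introduction

The rate that a noisy channel supports with a given input ensemble is the mutual information $I=H[Y]-H[Y|X]$ of its input $X$ and output $Y$. For a linear channel with $M$ complex degrees of freedom and white Gaussian noise, the Gaussian input is optimal and gives $I=M\log(1+\mathrm{SNR})$ [1]. An optical fibre is instead described by the nonlinear Schrödinger equation (NLSE). Its information depends on a second parameter, the nonlinear phase $\tilde\gamma=\gamma LP_{ave}$, where $\gamma$ is the Kerr coefficient, $L$ the length and $P_{ave}$ the signal power.

Terekhov, Reznichenko and Turitsyn [2] expanded the path integral for $I$ in $\tilde\gamma$ at small $\epsilon=1/\mathrm{SNR}$. For the Gaussian input they found

$$I/M=\log(1+1/\epsilon)+O(\tilde\gamma^2)+O(\epsilon).\tag{1}$$

The terms linear in $\tilde\gamma$ cancel, as do the leading terms singular in $\epsilon$, and the authors conjectured that the other singular terms cancel too. The coefficient of $\tilde\gamma^2$ was computed in [3], where constant dispersion is found to reduce the loss. For the nondispersive per-sample channel, the large-SNR result is known at every $\tilde\gamma$ [4]:

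$$I/M\simeq\log\frac1\epsilon-\frac12\int_0^\infty e^{-\tau}\log\Big(1+\frac{\tilde\gamma^2\tau^2}{3}\Big)d\tau .\tag{2}$$

This loss grows only as $\log\tilde\gamma$.

Less is known about dispersive channels outside perturbation theory. In the sampled model $I\le M\log(1+\mathrm{SNR})$ [5]. In split-step models with a fixed frame length, the coefficient of $\log\mathrm{SNR}$ in the capacity can drop when the nonlinearity grows as a power of the SNR [6, 7].

Here we determine how far (1) and (2) can be extended. We prove that the whole nonlinear correction is at most linear in $\tilde\gamma$, for every input and uniformly as $\epsilon\to0$. Examples show that neither the $\tilde\gamma^2$ of (1) nor the $\log\tilde\gamma$ of (2) extends to a general bound. The main example uses the Gaussian input of [2] in a sampled link with lumped dispersion, and we calculate its rate of loss exactly.

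The mechanism of this loss is dynamical instability. The idea that weakly perturbed chaos produces entropy at the rate of its Lyapunov exponents is well known [8], and chaos in the split-step map has been studied numerically [9]. Our proof assumes nothing about Lyapunov exponents.

Section II defines the model and Section III presents the results. The proofs are given in the Supplementary Materials.

## II. The channel model

We use units with $L=P_{ave}=1$ and natural logarithms. On a periodic frame, let $\psi(z,t)=\sum_{\omega\in W'}\psi_\omega(z)e^{i\omega t}$, where $W'$ consists of $M'$ consecutive frequencies of the frame. With $\langle\cdot\rangle$ denoting the average over $t$, the NLSE reads

$$d\psi_\omega=i\psi_\omega\,d\phi_\omega(z)+i\tilde\gamma\big\langle e^{-i\omega t}|\psi|^2\psi\big\rangle dz+\sqrt{\epsilon/M}\,dw_\omega,\qquad 0\le z\le1 .\tag{3}$$

The $w_\omega$ are independent complex Brownian motions with $\mathbb E|w_\omega(z)|^2=z$.

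We consider two versions of (3). In the *band-limited model* $t$ is continuous. In the *sampled model* $t$ runs over the $M'$ Nyquist points. The sampled model is the one underlying (2) and [5–7].

The accumulated dispersion $\phi_\omega(z)$ is any real, piecewise smooth function of $z$. A jump $\Delta\phi_\omega$ represents a lumped element and multiplies $\psi_\omega$ by $e^{i\Delta\phi_\omega}$. The case treated in [2] is $\phi_\omega=\beta\omega^2z$. A *dispersion map* means $\phi_\omega=B(z)\omega^2$.

The input $X=\psi(0)$ occupies a set $W\subseteq W'$ of $M$ frequencies and satisfies $\mathbb E\langle|X|^2\rangle\le1$. The receiver observes all of $Y=\psi(1)$. The drift conserves power, so

$$\mathbb E\langle|\psi(z)|^2\rangle\le1+\epsilon'z,\qquad \epsilon'=\epsilon M'/M .$$

We write $I_{lin}$ for the mutual information with the same input at $\tilde\gamma=0$. The *Gaussian input* has independent circular $X_\omega$ of variance $1/M$, and for it $I_{lin}=M\log(1+1/\epsilon)$.

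## III. Nonlinear corrections to the mutual information

**Theorem 1.** *In either model, for every dispersion law, every input of power at most one, and all $\tilde\gamma\ge0$, $\epsilon>0$,*

$$|I-I_{lin}|\le M'\,\tilde\gamma\,\big(1+6\sqrt{\epsilon'}\big)^2 .\tag{4}$$

*The same bound holds for the information that $Y$ carries about any message $\Theta$ such that $(\Theta,X)$ is independent of the noise.*

Thus the total correction stays bounded as $\epsilon\to0$. This includes discrete inputs and inputs that depend on $\epsilon$.

The sharpness of (4) can be seen from two textbook effects, amplitude-to-phase conversion and parametric gain [10].

**Proposition 2.** *In either model, let $W'=W$ be symmetric about zero. Take $X=\sqrt{1-\epsilon\rho}+\sqrt{\epsilon\rho}\,\xi$, with $\xi$ a centred Gaussian field of unit power, and let $\epsilon\to0$ and then $\rho\to\infty$.*

*(i) If $\phi=0$ and $\xi$ is $e^{\pm i\pi/4}$ times a real white field, then*

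$$\frac{I-I_{lin}}{M}\to\frac12\log\frac{3\pm3\tilde\gamma+2\tilde\gamma^2}{3+\tilde\gamma^2}=\pm\frac{\tilde\gamma}2+O(\tilde\gamma^2).$$

*(ii) If $\phi_0=0$, $\phi_\omega=-\tilde\gamma z$ for $\omega\ne0$, and $\xi$ is circular and white on the nonzero frequencies, then*

$$I-I_{lin}\to-(M-1)\log\frac{\sinh\tilde\gamma}{\tilde\gamma}.$$

By (i), the cancellation of the linear term in (1) depends on the input. By (ii), with $M$ and $\tilde\gamma$ large, the right-hand side of (4) cannot be multiplied by a constant smaller than one.

We now turn to the Gaussian input. Consider the sampled model with $W'=W$, $t\in\mathbb Z_M$ and $\omega\in\frac{2\pi}M\mathbb Z\cap(-\pi,\pi]$. Divide the fibre into $n$ equal nondispersive spans, each with nonlinear phase $g=\tilde\gamma/n$. After span $k<n$, insert the element $U_{b_k}$ that multiplies $\psi_\omega$ by $e^{ib_k\omega^2}$. Define

$$\kappa(g)=\frac12\int_0^\infty e^{-\tau}\log(1+g^2\tau^2)\,d\tau,\qquad\kappa(1)=0.343\ldots$$

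**Theorem 3.** *Fix $g>0$. There is a constant $C=C(g)>1$ such that, for every $n\ge3$, this link with the Gaussian input satisfies*

$$\limsup_{M\to\infty}\Big|\frac IM-\log\frac1\epsilon+n\,\kappa(g)\Big|\le C\log n\tag{5}$$

*in each of the following cases.*

*(a) The link is periodic, $b_1=\dots=b_{n-1}\ge b_*(n,g)$, and $\epsilon\le\epsilon_*(n,g)$, for suitable positive thresholds $b_*$ and $\epsilon_*$.*

*(b) $\epsilon\le C^{-n}$, and $b_1,\dots,b_{n-1}$ are suitably chosen positive numbers depending only on $n$, $g$ and $\epsilon$.*

The link and the noise level are fixed before $M\to\infty$, so (5) describes the information per sample of arbitrarily long signals.

The proof expresses $H[Y|X]$ through the Jacobians of the spans. Suppose that each dispersive element gave small perturbations an extra phase $\theta$, while leaving the signal unchanged. After averaging over $\theta$, the contributions of the spans would add up to within $O(\log n)$, by the subharmonicity method of Herman [11]. No physical element acts in this way. However, a perturbation at frequency $\omega$ acquires the phase $b\omega^2$, and we prove that for large $b$ the sum over its frequency performs the same average.

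Let $\Delta(\tilde\gamma,\epsilon)$ be the supremum, over dispersion maps independent of $M$, of $\liminf_{M\to\infty}[\log(1+1/\epsilon)-I/M]$.

**Corollary 4.** *Consider the Gaussian input in the sampled model with $W'=W$. There are absolute constants $c,C>0$ such that, for all $\tilde\gamma\ge3$ and $\epsilon\le e^{-3/c}$,*

$$\kappa(1)\min\{\tilde\gamma,\;c\log\mathrm{SNR}\}-C\log\tilde\gamma\;\le\;\Delta(\tilde\gamma,\epsilon)\;\le\;\tilde\gamma\,(1+6\sqrt\epsilon)^2 .$$

*Let $\mathrm{SNR}\to\infty$. If $\tilde\gamma=o(\log\mathrm{SNR})$, then $I/(M\log\mathrm{SNR})\to1$ uniformly in $M$ and in the map. If $\tilde\gamma=a\log\mathrm{SNR}$ with fixed $a>0$, then for suitable maps and all large $M$ this ratio is at most $1-\kappa(1)\min\{a,c\}+o(1)$.*

## IV. Conclusion

The Kerr correction to the mutual information is at most linear in $\tilde\gamma$, whatever the input and the dispersion. In the sampled model, lumped dispersion makes the Gaussian input attain this order. The nondispersive channel is therefore far from the worst case, and $\tilde\gamma\sim\log\mathrm{SNR}$ is the scale at which Shannon's leading term can first fail, even with an optimal receiver.

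Theorem 3 concerns the Gaussian input and does not bound the capacity from above. Its thresholds have not been made explicit. We have not proved a linear loss for the Gaussian input at constant dispersion or in the band-limited model. The worst-case coefficient for this input over dispersion maps is located only between $0.343\ldots$ and $1$.

---

## Supplementary Materials

### A. The bound for an arbitrary input

We interpolate between the linear and nonlinear channels and use a Gaussian identity of the kind familiar from [12].

Let $a\cdot a'=\mathrm{Re}\langle a\bar a'\rangle$ be the Euclidean product of mode amplitudes, and let $V(\psi)$ be the Kerr drift in (3). The substitution $\psi_\omega=e^{i\phi_\omega}u_\omega$ removes the dispersion term and conjugates $V$ by a unitary map. It preserves entropies, the product, and the law of white noise. We may therefore ignore dispersion when differentiating in $z$.

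Assume first that $X$ is bounded, and fix $s_0>0$. Put $Z=\psi(z)+N$, where $N$ is independent white Gaussian noise with variance $s=s_0+(1-z)\epsilon/M$ per mode. Let

$$f(z)=H[Z]-H[Z|\Theta].$$

Then $f(0)$ and $f(1)$ are the informations of the linear and nonlinear channels, each followed by noise of variance $s_0$. Write

$$S=\mathbb E|N(t)|^2=M's,\qquad \Pi=1+\epsilon'+M's_0\ge\mathbb E\langle|Z|^2\rangle .$$

**The derivative of the entropy.** The density of $Z$ is $p(y)=\mathbb E\varphi_s(y-\psi)$, with $\varphi_s$ the Gaussian kernel. In Itô's formula the diffusion term cancels the derivative of $s$, so

$$\partial_zp=-\mathrm{div}\,\mathbb E[V(\psi)\varphi_s(y-\psi)] .$$

All moments of $\psi$ are finite, $|\log p(y)|\le C(1+|y|^2)$, and $\nabla\log p(Z)=-(2/s)\mathbb E[N|Z]$. Differentiating under the integral and integrating by parts gives

$$\partial_zH[Z]=\frac2s\,\mathbb E\big[V(\psi)\cdot\mathbb E[N|Z]\big].\tag{6}$$

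Let $(\psi',N')$ be a conditionally independent copy of $(\psi,N)$ given $Z$. Set

$$m=\frac{\psi+\psi'}2,\qquad d=\psi-\psi'=N'-N .$$

Since $\mathbb E[V(\psi)\cdot N]=0$, the right-hand side of (6) equals $(2/s)\mathbb E[V(\psi)\cdot d]$. By symmetry this is $s^{-1}\mathbb E[(V(\psi)-V(\psi'))\cdot d]$. Pointwise,

$$|\psi|^2\psi-|\psi'|^2\psi'=2|m|^2d+m^2\bar d+\tfrac14|d|^2d .$$

Only the middle term contributes, and therefore

$$\partial_zH[Z]=\frac{M'\tilde\gamma}{S}\,\mathbb E\big\langle\mathrm{Im}(\bar m^2d^2)\big\rangle .\tag{7}$$

The same formula holds for $H[Z|\Theta]$, with the copy drawn given $(Z,\Theta)$. In both cases $d$ is a difference of two Gaussian fields of power $S$. This is why the factor $1/S$ causes no singularity.

**Replacing $m$ by $Z$.** Put $\nu=Z-m=(N+N')/2$ and

$$r=|\nu|^2+\tfrac14|d|^2=\tfrac12(|N|^2+|N'|^2).$$

Then $|\nu|^2|d|^4\le\frac{64}{27}r^3$, and convexity gives $\mathbb Er^3\le6S^3$. Also $\mathbb E\langle|Z+m|^2\rangle\le4\Pi$. By the Cauchy–Schwarz inequality,

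$$\mathbb E\big\langle|Z^2-m^2|\,|d|^2\big\rangle\le8\sqrt\Pi\,S^{3/2}.\tag{8}$$

**The main term.** At a fixed $t$, define real $\xi_\pm$ by $\xi_++i\xi_-=e^{-i\pi/4}\bar ZN$. Then

$$\mathbb E\,\mathrm{Im}(\bar Z^2d^2)=2\,\mathbb E\,\mathrm{Var}(\xi_+|Z)-2\,\mathbb E\,\mathrm{Var}(\xi_-|Z).$$

Subtracting the same expression conditioned on $(Z,\Theta)$ leaves $2(v_+-v_-)$, where

$$0\le v_\pm=\mathbb E\,\mathrm{Var}(\xi_\pm|Z)-\mathbb E\,\mathrm{Var}(\xi_\pm|Z,\Theta)\le\mathrm{Var}\,\xi_\pm .$$

From $\bar ZN=\bar\psi N+|N|^2$ we get $\mathrm{Var}\,\xi_\pm=\frac12S\,\mathbb E|Z(t)|^2$. Using (8) for each of the two entropies, we obtain

$$|f'(z)|\le M'\tilde\gamma\,\big(\Pi+16\sqrt{\Pi S}\big).\tag{9}$$

**Removing the restrictions.** The integrated form of (9) extends to unbounded $X$. Indeed, condition on $\langle|X|^2\rangle\le R$, which does not increase the mean power, and let $p_R$ be the probability of the complement. Revealing whether this event occurs changes $f$ by at most the binary entropy of $p_R$. At fixed $s_0$, the complement contributes at most $p_RM'\log(1+C/p_R)$. Both quantities vanish as $R\to\infty$.

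Finally let $s_0\to0$. The informations converge, by data processing and lower semicontinuity. The bound becomes

$$M'\tilde\gamma\Big(1+\epsilon'+\tfrac{32}3\sqrt{\epsilon'(1+\epsilon')}\Big)\le M'\tilde\gamma\,(1+6\sqrt{\epsilon'})^2 .$$

This proves Theorem 1. ∎

After rescaling, the theorem applies to any final part of the fibre. We also need the following continuity estimate (compare [13]). If $a,a'$ are random vectors in $\mathbb C^M$ with finite moments and $N$ is an independent standard complex Gaussian vector, then

$$|H[a+N]-H[a'+N]|\le2\big(M\,\mathbb E|a-a'|^2\big)^{1/2}.\tag{10}$$

To see this, repeat the derivation of (6) along the segment from $a$ to $a'$, with velocity $a'-a$ and $s=1$, and apply the Cauchy–Schwarz inequality. By Jensen's inequality, (10) also holds for conditional entropies.

### B. The weakly modulated carrier

Fix $M$ and $\rho$, and put $v=\epsilon^{-1/2}(e^{-i\tilde\gamma z}\psi-1)$. After a rotation of the Brownian motions, $v$ satisfies

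$$dv_\omega=iv_\omega\,d\phi_\omega+i\tilde\gamma(v+\bar v)_\omega\,dz+M^{-1/2}dw_\omega,\qquad v(0)=\sqrt\rho\,\xi,\tag{11}$$

up to a drift $O(\sqrt\epsilon|v|^2+\epsilon|v|^3)$ and an initial error $O(\sqrt\epsilon)$.

Until $|v|$ reaches $\epsilon^{-1/8}$, Gronwall's inequality keeps $v$ within $O(\epsilon^{1/4})$ of the Gaussian solution of (11). That level is therefore reached with probability smaller than any power of $\epsilon$. Since $v=O(\epsilon^{-1/2})$ in $L^4$, it converges to the solution of (11) in mean square.

The information converges as well. Switching off the nonlinearity on a final length $\eta$ costs $O(\eta)$ by Theorem 1. For the modified channel we can let $\epsilon\to0$ using (10). We then let $\eta\to0$ in the resulting linear Gaussian channel.

In case (i), Eq. (11) decouples over the Nyquist samples. In the coordinates $(\mathrm{Re}\,v,\mathrm{Im}\,v)$ its propagator is $\begin{pmatrix}1&0\\2\tilde\gamma z&1\end{pmatrix}$. Relative to the linear channel, the noise referred to the input has covariance

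$$\begin{pmatrix}1&-\tilde\gamma\\-\tilde\gamma&1+4\tilde\gamma^2/3\end{pmatrix}.$$

The quadratic form of its inverse at $(1,\pm1)/\sqrt2$ equals $(3\pm3\tilde\gamma+2\tilde\gamma^2)/(3+\tilde\gamma^2)$. This factor multiplies the SNR of each of the $M$ real inputs.

In case (ii), the drift on the nonzero frequencies is $i\tilde\gamma\bar v$. Hence $M-1$ real quadratures grow at rate $\tilde\gamma$ and $M-1$ decay at that rate. Their noise variances, referred to the input, are multiplied by $\int_0^1e^{\mp2\tilde\gamma z}dz$. The product of these two factors is $(\sinh\tilde\gamma/\tilde\gamma)^2$.

Letting $\rho\to\infty$ proves Proposition 2. ∎

### C. Reduction of the conditional entropy to a determinant

From now on we consider the link of Theorem 3, with $\epsilon\le1$ and $\sigma^2=\epsilon/n$. Constants may depend on $g$, and any other dependence is indicated.

For a stationary random field $f$ on $\mathbb Z_M$, write $\|f\|_q=(\mathbb E|f(0)|^q)^{1/q}$. Then $\|U_bf\|_2=\|f\|_2$. Regarding fields as multiplication operators, Hölder's inequality for Schatten norms gives

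$$M^{-1}\,\mathbb E\,\mathrm{tr}\,|f_1U_{a_1}\cdots f_rU_{a_r}|\le\prod_j\|f_j\|_{q_j},\qquad\sum_j1/q_j=1.\tag{12}$$

A span acts on each sample by Mecozzi's solution [14], $x\mapsto\Phi(x,\sigma w)$, where $w$ is a standard complex Brownian motion and

$$\Phi(x,w)=(x+w(1))\exp\Big(ig\int_0^1|x+w(s)|^2ds\Big).$$

This holds in law because an adapted phase rotation preserves Brownian motion.

Let $\Phi'$ be the derivative of $\Phi$ in both arguments. Define the noiseless field, the noisy field and the linearized noise by $x_1=y_1=X$, $G_1=0$ and

$$x_{k+1}=U_{b_k}\Phi(x_k,0),\quad y_{k+1}=U_{b_k}\Phi(y_k,\sigma w_k),\quad G_{k+1}=U_{b_k}\Phi'(x_k,0)[G_k,w_k].$$

The remainder is $e_k=y_k-x_k-\sigma G_k$.

Both $x_k$ and $y_k$ are exactly white Gaussian, with variances $1$ and $1+(k-1)\sigma^2$. Indeed, a span preserves the independence and circular symmetry of the samples, the output modulus is $|x+\sigma w(1)|$, and $U_b$ is unitary.

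The Jacobian of span $k$ acts sample by sample as

$$J_k=e^{ig|x_k|^2}(1+F_k),\qquad F_kv=2ig\,x_k\mathrm{Re}(\bar x_kv).$$

The linearized noise added by the span is $e^{ig|x_k|^2}\int_0^1(1+(1-s)F_k)\,dw_k(s)$. Denote its real covariance given $X$ by $\Lambda_k/2$. For any vectors $u,v$,

$$\tfrac14|v|^2\le\int_0^1|v+su|^2ds\le\tfrac12\big(|v|^2+|v+u|^2\big),$$

and hence $\frac14\le\Lambda_k\le\frac12(1+J_kJ_k^{\mathsf T})$. Put

$$T_k=U_{b_k}J_k,\qquad R_k=T_{n-1}\cdots T_{k+1},\qquad K_j=\sum_{k=j}^{n-1}R_kR_k^{\mathsf T}\quad(j=0,1),$$

with $R_{n-1}=1$, so that $K_j\ge1$. Given $X$, the field $G_n$ is centred Gaussian with a covariance $\Gamma/2$ that satisfies

$$\tfrac14K_1\le1+\Gamma\le2K_0 .\tag{13}$$

By Theorem 1, making the last span linear changes $I/M$ by $O(1)$. The output is then $y_n+\sigma N$, which is white Gaussian with variance $1+\epsilon$. Applying (10) to its conditional entropy gives

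$$\frac IM=\log\frac{1+\epsilon}{\sigma^2}-\frac1{2M}\mathbb E\log\det(1+\Gamma)+O\Big(1+\frac{\|e_n\|_2}\sigma\Big).\tag{14}$$

### D. Calculation of the determinant

Assume that $b_k=m_kb$ with positive integers $m_k$. In the variables $(v,\bar v)$,

$$T_k=\begin{pmatrix}U_{b_k}&0\\0&U_{-b_k}\end{pmatrix}\begin{pmatrix}\alpha_k&\alpha_k'\\\bar\alpha_k'&\bar\alpha_k\end{pmatrix},$$

where

$$\alpha_k=e^{ig|x_k|^2}(1+ig|x_k|^2),\qquad\alpha_k'=ig\,e^{ig|x_k|^2}x_k^2 .$$

Since $|\alpha_k|^2-|\alpha'_k|^2=1$, this matrix preserves the form $|p|^2-|q|^2$ on $\mathbb C^M\oplus\mathbb C^M$. Its lower right block $D_k=U_{-b_k}\bar\alpha_k$ satisfies

$$\mathbb E\log|\det D_k|=M\kappa(g).\tag{15}$$

Let $K_j(\theta)$ be obtained from $K_j$ by replacing each $T_k$ with

$$T_k(\theta)=\mathrm{diag}(e^{im_k\theta},e^{-im_k\theta})\,T_k ,$$

while keeping the fields $x_k$ unchanged. Write $\mathrm{Av}$ for the average over $\theta\in[0,2\pi]$.

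**Lemma 5.** *For every realization of $X$ and $j=0,1$,*

$$0\le\tfrac12\mathrm{Av}\log\det K_j(\theta)-\sum_{k=j+1}^{n-1}\log|\det D_k|\le2M(1+\log n).$$

*Proof.* Renumber the factors as $T_1,\dots,T_r$, where $r=n-1-j$. Put $P_k=T_k(\theta)\cdots T_1(\theta)$, $P_0=1$, and $\Sigma=\mathrm{diag}(1,-1)$. Preservation of the form gives $|\det P_k|=1$ and $(P_k^*P_k)^{-1}=\Sigma P_k^*P_k\Sigma$. Since $K_j(\theta)=P_r\sum_k(P_k^*P_k)^{-1}P_r^*$,

$$\det K_j(\theta)=\det\sum_{k=0}^rP_k^*P_k .$$

This is the Gram determinant of the map that sends $v_0$ to the path $v=(v_0,\dots,v_r)$, where $v_k=(p_k,q_k)=P_kv_0$.

Let $D(\theta)$ be the lower right block of $P_r$, and put $\zeta=e^{i\theta}$. Up to a scalar phase, $T_k(\theta)$ equals $\mathrm{diag}(\zeta^{2m_k},1)T_k$. For $|\zeta|\le1$ these matrices do not increase $|p|^2-|q|^2$. The lower right block of their product is therefore invertible on the closed disc, and at $\zeta=0$ it equals $D_r\cdots D_1$. The mean value property gives

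$$\mathrm{Av}\log|\det D(\theta)|=\sum_k\log|\det D_k|.\tag{16}$$

This step is the Herman–Avila–Bochi argument, in its pseudo-unitary form [11].

Next write the recursion as a scattering problem. The block $D_k$ is invertible, and $|p_k|^2+|q_{k-1}|^2=|p_{k-1}|^2+|q_k|^2$. Hence $v_k=T_k(\theta)v_{k-1}$ is equivalent to

$$\binom{p_k}{q_{k-1}}=\begin{pmatrix}\zeta^{m_k}&0\\0&1\end{pmatrix}\mathcal S_k\begin{pmatrix}1&0\\0&\zeta^{m_k}\end{pmatrix}\binom{p_{k-1}}{q_k}$$

with a unitary $\mathcal S_k$ independent of $\zeta$. Together these equations read

$$v=\mathcal S(\zeta)v+\iota(p_0,q_r),$$

where the isometry $\iota$ places $p_0$ and $q_r$ in their slots. The matrix $\mathcal S(\zeta)$ has size $2M(r+1)$, is polynomial in $\zeta$, and is a contraction on the closed disc. Moreover $\mathcal S(0)^2=0$, because $\mathcal S(0)$ only maps $p$ components to $q$ components.

For $|\zeta|=1$, a solution of $v=\mathcal Sv$ is a path with $p_0=q_r=0$. It vanishes because $D(\theta)$ is invertible. Thus $\mathcal G=(1-\mathcal S)^{-1}$ exists, and $v=\mathcal G\iota(p_0,q_r)$. The map $v_0\mapsto(p_0,q_r)$ has determinant $\det D(\theta)$, so

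$$\det K_j(\theta)=|\det D(\theta)|^2\,\det(\iota^*\mathcal G^*\mathcal G\iota).\tag{17}$$

The last determinant is at least one, since the path contains $p_0$ and $q_r$. With (16) this gives the lower bound.

For the upper bound, $\mathcal G+\mathcal G^*\ge0$ because $\mathcal S$ is a contraction. For any $\eta>0$, interlacing of singular values therefore gives

$$\det(\iota^*\mathcal G^*\mathcal G\iota)\le\eta^{-4M}\det(1+\eta^2\mathcal G^*\mathcal G)\le\eta^{-4M}|\det(1+\eta\mathcal G)|^2 .$$

Here $\det(1+\eta\mathcal G)=\det(1+\eta-\mathcal S)/\det(1-\mathcal S)$. The numerator has no zeros in the disc, so the average of its log-modulus is $2M(r+1)\log(1+\eta)$. The corresponding average for the denominator is nonnegative, by Jensen's formula. Taking $\eta=1/n$ in (17) completes the proof. ∎

The next lemma removes the average over $\theta$.

**Lemma 6.** *Fix $r\ge2$, indices $k_1,\dots,k_r$ and bounded Lipschitz functions $\chi_1,\dots,\chi_r$. Put $f_j=\chi_j(x_{k_j})$ and $a=a_1+\dots+a_r$. Then*

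$$\limsup_{M\to\infty}M^{-1}\big|\mathbb E\,\mathrm{tr}\,f_1U_{a_1}\cdots f_rU_{a_r}\big|\to0\quad\text{as }|a|\to\infty,$$

*uniformly in the real numbers $a_j$ and in the dispersions $b_k$.*

*Proof.* We first approximate the $f_j$ by polynomials in $X,\bar X$. Let $X^\rho$ be a Gaussian copy of $X$ with correlation $\rho$. For any coupling of standard complex Gaussians $u,u'$, Hölder's inequality gives

$$\|\Phi(u,0)-\Phi(u',0)\|_2\le C\|u-u'\|_4\le C'\|u-u'\|_2^{1/4}.$$

Every $x_k(t)$ is standard Gaussian and $U_b$ preserves $\|\cdot\|_2$. Hence $\|f_j(X)-f_j(X^\rho)\|_2\to0$ as $\rho\to1$, uniformly in $M$ and the $b_k$.

Let $f_j^{(d)}$ be the orthogonal projection of $f_j$ on polynomials of degree at most $d$. It is again a stationary field. The Hermite expansion gives

$$2(1-\rho^d)\|f_j-f_j^{(d)}\|_2^2\le\|f_j(X)-f_j(X^\rho)\|_2^2 .$$

Taking $\rho=1-1/d$ shows that $\|f_j-f_j^{(d)}\|_2\to0$ as $d\to\infty$, with the same uniformity.

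We use Gaussian hypercontractivity: a polynomial of degree at most $d$ satisfies $\|f\|_q\le C_{q,d}\|f\|_2$, whatever the number of variables [15]. Replace $f_1,f_2,\dots$ in turn by $f_1^{(d_1)},f_2^{(d_2)},\dots$. At each step apply (12), with exponent $2$ for the difference and $2(r-1)$ for the other factors. Choosing each $d_j$ after $d_1,\dots,d_{j-1}$ makes the total error arbitrarily small. The degrees do not depend on $M$, $a_j$ or $b_k$.

It remains to treat stationary polynomial fields of bounded degree and bounded $L^2$ norm. Write $f_j(t)=\sum_\mu\hat f_j(\mu)e^{i\mu t}$, and let $[\cdot]$ denote reduction to $(-\pi,\pi]$. In the Fourier basis the normalized trace equals

$$\sum_{[\mu_1+\dots+\mu_r]=0}\;\prod_j\hat f_j(\mu_j)\;\frac1M\sum_\omega\exp\Big(i\sum_ja_j[\omega+\mu_{j+1}+\dots+\mu_r]^2\Big).\tag{18}$$

The function $[\cdot]^2$ is Lipschitz on the circle, so the inner sum converges to an integral, uniformly in the $\mu_j$. The circle splits into at most $r$ arcs, on each of which the phase has second derivative $2a$. By van der Corput's lemma the integral is $O(r|a|^{-1/2})$.

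To bound the outer sum, expand $f_j(0)=\sum_\lambda c_{j\lambda}h_\lambda$ in the Wick monomials $h_\lambda$ of the variables $X_\omega,\bar X_\omega$. These monomials are orthogonal. Each is an eigenvector of the time shift, so it enters exactly one $\hat f_j(\mu)$. By Wick's theorem, $\mathbb E\prod_jh_{\lambda_j}\ge0$. Put $f_j^\#=\sum_\lambda|c_{j\lambda}|h_\lambda$, which has the same degree and $L^2$ norm as $f_j$. Then

$$\sum_{\mu_1,\dots,\mu_r}\Big|\mathbb E\prod_j\hat f_j(\mu_j)\Big|\le\mathbb E\prod_jf_j^\#\le\prod_j\|f_j^\#\|_r .$$

Hypercontractivity bounds the right-hand side uniformly. Hence the expectation of (18) is $O(|a|^{-1/2})$ in the limit of large $M$. ∎

We now compare $K_j$ with $K_j(\theta)$. In the entries $\alpha_k,\alpha_k'$ only, replace $x_k(t)$ by its radial projection on a disc of radius $\varrho$. For matrices $K,K'\ge1$,

$$|\log\det K-\log\det K'|\le\mathrm{tr}|K-K'| .$$

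By (12), the replacement therefore changes $M^{-1}\mathbb E\log\det K_j(\theta)$ by an amount that vanishes as $\varrho\to\infty$, uniformly in $M$, $\theta$ and the $b_k$.

After the replacement the spectrum of $K_j(\theta)$ lies in a fixed interval $[1,C(n,\varrho)]$. Approximate the logarithm uniformly on this interval by a polynomial. The trace of that polynomial in $K_j(\theta)$ is a fixed finite combination of traces as in Lemma 6, each multiplied by $e^{i\theta a/b}$, with $a/b$ an integer.

Terms with $a=0$ are unaffected by averaging over $\theta$. All other terms have $|a|\ge b$, so they are negligible for large $b$ by Lemma 6. Thus there is $b_*(n,g)$ such that, for $b\ge b_*$ and all positive integers $m_k$,

$$\limsup_{M\to\infty}M^{-1}\big|\mathbb E\log\det K_j-\mathbb E\,\mathrm{Av}\log\det K_j(\theta)\big|\le1 .$$

Combining this with Lemma 5, (13) and (15), we obtain

$$\limsup_{M\to\infty}\Big|\frac1{2M}\mathbb E\log\det(1+\Gamma)-n\kappa(g)\Big|\le C\log n .\tag{19}$$

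### E. Estimate of the remainder

By (14) and (19), Theorem 3 follows once $\|e_n\|_2\le\sigma$ for all large $M$.

Put $w_k^*=\sup_{s\le1}|w_k(s)|$ and $\Xi_k=1+|x_k|+|y_k|+\sigma|G_k|+w_k^*$. The first and second derivatives of $\Phi$ grow at most quadratically and cubically in $1+|x|+\sup|w|$. Compare $\Phi(y_k,\sigma w_k)$ with $\Phi(x_k+\sigma G_k,\sigma w_k)$, and expand the latter at $(x_k,0)$. This gives the pointwise bounds

$$|U_{b_k}^{-1}G_{k+1}|\le C(1+|x_k|^2)(|G_k|+w_k^*),\tag{20}$$

$$|U_{b_k}^{-1}e_{k+1}|\le C\,\Xi_k^2|e_k|+C\sigma^2\,\Xi_k^3(|G_k|+w_k^*)^2 .\tag{21}$$

Given $X$, the field $G_k$ is centred Gaussian. Hence $\|G_k\|_{2q}^{2q}$ is at most $C_q$ times the expected normalized trace of the $q$-th power of its covariance. That covariance is a sum of products of dispersion operators and multiplications by polynomially bounded functions of the $x_l$. By (12) and the Gaussianity of $x_k,y_k$,

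$$\|G_k\|_q+\|e_k\|_q+\|\Xi_k\|_q\le C(n,q),\tag{22}$$

uniformly in $M$, $\sigma$ and the dispersions.

**Case (a).** For any $\eta\in(0,1)$, Hölder's inequality and interpolation with (22) turn (21) into

$$\|e_{k+1}\|_2\le C(n,\eta)\big(\|e_k\|_2^{1-\eta}+\sigma^2\big).$$

Choose $\eta$ with $2(1-\eta)^n>1$. Since $e_1=0$, we get $\|e_n\|_2=o(\sigma)$ as $\sigma\to0$, uniformly in $M$ and $b$. This proves (a).

**Case (b).** Here the constants must grow at most exponentially in $n$. We use the fact that strong dispersion makes a given field nearly Gaussian.

Fix $\sigma$ and $b_1,\dots,b_{k-1}$. Let $f$ be either $U_{b_k}^{-1}G_{k+1}$ or $U_{b_k}^{-1}e_{k+1}$, neither of which depends on $b_k$. We claim that

$$\limsup_{b\to\infty}\;\limsup_{M\to\infty}\big(\|U_bf\|_{10}-2\|f\|_2\big)\le0 .\tag{23}$$

The Fourier coefficients of $e^{ib\omega^2}$ on $(-\pi,\pi]$ are $O_b(t^{-2})$, by two integrations by parts. They are also uniformly $O(b^{-1/2})$, by van der Corput's lemma. The kernel $u$ of $U_b$ is their periodization. Hence $\sum_t|u(t)|^2=1$ and $\limsup_M\max_t|u(t)|=O(b^{-1/2})$.

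Truncate the summable kernels of $U_{b_1},\dots,U_{b_{k-1}}$ in the recursions that define $f$, and call the result $f_0$. The pointwise maps have polynomially bounded derivatives, so $\|f-f_0\|_2$ can be made arbitrarily small, uniformly in $M$. The field $f_0$ has all moments and a fixed finite range of dependence. It is odd in $(X,w)$ and hence centred.

By the finite range of dependence, every cumulant of order $l\ge3$ of $(U_bf_0)(0)$ is bounded by

$$C(f_0,l)\sum_t|u(t)|^l\le C(f_0,l)\max_t|u(t)| .$$

In the limit taken in (23), its moments therefore differ by $o(1)$ from those of a centred Gaussian vector in $\mathbb R^2$ with mean square $\|f_0\|_2^2$. Such a vector has $L^{10}$ norm at most $945^{1/10}\|f_0\|_2\le2\|f_0\|_2$, and $L^{20}$ norm at most an absolute constant times $\|f_0\|_2$.

Together with (22), this shows that $U_b(f-f_0)$ is bounded in $L^{20}$ in the same limit, independently of the truncation. It is small in $L^2$, and hence in $L^{10}$. This proves (23).

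Now choose $b_1,b_2,\dots$ successively, as large integer multiples of $b_*(n,g)$, so that for all large $M$

$$\|G_{k+1}\|_{10}\le2\|G_{k+1}\|_2+1,\qquad\|e_{k+1}\|_{10}\le2\|e_{k+1}\|_2+\sigma^2 .$$

Then (20) gives $1+\|G_k\|_{10}\le C_1^k$, with $C_1=C_1(g)$. If $\sigma C_1^n\le1$, it follows that $\|\Xi_k\|_{10}\le C$. Hölder's inequality in (21) then yields

$$\|e_{k+1}\|_{10}\le C\big(\|e_k\|_{10}+\sigma^2C_1^{2k}\big).$$

Consequently $\|e_n\|_2\le C_2^n\sigma^2$ for some $C_2=C_2(g)\ge C_1$. Since $\sigma^2\le\epsilon$, the condition $\epsilon\le C_2^{-2n}$ ensures both $\sigma C_1^n\le1$ and $\|e_n\|_2\le\sigma$. This proves Theorem 3. ∎

### F. The worst dispersion map

The upper bound in Corollary 4 and the statement for $\tilde\gamma=o(\log\mathrm{SNR})$ follow from Theorem 1.

For the lower bound, take $g=1$, let $C$ be the constant of Theorem 3, and put

$$c=1/\log C,\qquad n=\big\lfloor\min\{\tilde\gamma,\;c\log(1/\epsilon)\}\big\rfloor\ge3 .$$

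The initial fraction $n/\tilde\gamma$ of the fibre has nonlinear phase $n$ and noise $\epsilon n/\tilde\gamma\le C^{-n}$. Equip it with the map of Theorem 3(b). The rest of the fibre cannot increase the information, so

$$\limsup_{M\to\infty}\frac IM\le\log\frac{\tilde\gamma}{n\epsilon}-n\kappa(1)+C\log n .$$

This gives the lower bound on $\Delta$. Setting $\tilde\gamma=a\log\mathrm{SNR}$ gives the last statement of the corollary. ∎
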